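# Local curvature of neural networks has a width-independent symmetry structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry reduces the curvature matrix of a Multi-Layer Perceptron (MLP) to a small set of factors, provided that the matrix is first averaged over an ensemble of models or over a group orbit. However, Newton steps and Laplace approximations require the *local* curvature, that of one model at one point. In this work, we remove the average. At every stationary point of a loss with weight decay, and at any depth, we prove that the Hessian, the Fisher matrix and the gradient covariance of a linear, Tanh or ReLU network have an *exact* block-Kronecker structure, with a number of factors independent of the layer widths. Away from stationary points, under norm bounds, the structure holds up to a controlled error, with a number of factors that is also independent of the sample size. The dependence on the error is optimal up to constants, which are in the exponent for general activations. For exact structure, we show that exponential growth with the sample size is unavoidable in nonlinear networks, even at global minima.

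## 1. Introduction

A model with $p$ parameters has a curvature matrix with $p^2$ entries, so second-order methods depend on finding structure in that matrix. Bernacchia (2025) derived such structure from symmetry. The main results of that paper, Theorems 3.1 and 3.2, concern the *global* curvature of an MLP with $L$ layers and $d$ input/output dimensions, defined by an average over an invariant ensemble of models. This matrix consists of Kronecker blocks with $\mathcal O(d^2+L^2)$ factors, whatever the widths. Artemev et al. (2026) replaced the ensemble by the orbit of a single model, and treated more groups and architectures.

In both studies, the structure is produced by averaging. That it is also present in the local curvature is a working assumption of Bernacchia (2025, Section 2.1). A typical parameter vector is fixed by no permutation of its neurons, so symmetry of the loss does not justify this assumption. Is there nevertheless a structure theorem for the curvature itself?

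We show that there is, once the symmetry group is adapted to the model. We group the neurons of each layer into boundedly many classes, set aside boundedly many directions, and rotate freely in what remains. Appendix A compares this approach with earlier work.

Our contributions are:

- Under norm bounds, we approximate the local gradient covariance, Fisher and Gauss-Newton matrices within $\epsilon$ after setting aside $\mathcal O(\epsilon^{-2})$ directions per layer. For the Hessian, we obtain the same count with Tanh and $e^{\mathcal O(\epsilon^{-2})}$ classes with any activation, plus an error term that measures the spread of the hidden weight spectra.
- At all stationary points with weight decay, we prove that the structure is exact for linear, Tanh and ReLU activations. This needs no norm bound, no genericity of the data and no non-degeneracy of the point.
- We prove lower bounds that match both rates in $\epsilon$. We also construct global minima whose Hessian has exponentially many distinct eigenvalues, so the count $\mathcal O(d^2+L^2)$ fails for local curvature.

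## 2. Background

In this section, we write the curvature matrices in a common form (Section 2.1) and define the structure that we seek (Section 2.2). We denote by $|\cdot|$ the Euclidean norm, by $\|\cdot\|$ the operator norm and by $\|\cdot\|_F$ the Frobenius norm. Distances between matrices are in operator norm.

### 2.1. Local curvature matrices

We study an MLP with $L\ge2$ layers of sizes $d_0,\dots,d_L$,

$$h_\ell=W_\ell a_{\ell-1}+b_\ell=\bar W_\ell\bar a_{\ell-1},\qquad a_0=x,\qquad a_\ell=\sigma(h_\ell),$$

where $\bar W_\ell=(W_\ell\ \,b_\ell)$ and $\bar a_\ell=(a_\ell,1)$. The loss is

$$\mathcal L(\theta)=\mathbb E f(h_L)+\tfrac\lambda2|\theta|^2,\qquad\lambda\ge0.$$

The symbol $\mathbb E$ always denotes the mean over $N$ training examples. The function $f$ is $C^2$ and depends on the example. Weight decay acts on both weights and biases.

Backpropagation starts from $\delta_L=\nabla f(h_L)$. For $1\le\ell<L$ we set

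$$u_\ell=W_{\ell+1}^T\delta_{\ell+1},\quad D_\ell=\operatorname{diag}\sigma'(h_\ell),\quad\delta_\ell=D_\ell u_\ell,\quad T_\ell=\operatorname{diag}\big(\sigma''(h_\ell)\odot u_\ell\big).$$

Then

$$\partial\mathcal L/\partial\bar W_\ell=\mathbb E\,\delta_\ell\bar a_{\ell-1}^T+\lambda\bar W_\ell.\tag{1}$$

A direction in parameter space is a tuple $Z=(\bar Z_1,\dots,\bar Z_L)$, and $Z_\ell$ denotes $\bar Z_\ell$ without its bias column. The derivatives along $Z$ satisfy

$$\dot h_1=\bar Z_1\bar a_0,\qquad\dot h_{\ell+1}=\bar Z_{\ell+1}\bar a_\ell+W_{\ell+1}D_\ell\dot h_\ell.\tag{2}$$

Differentiating again, multiplying by $\delta_{\ell+1}^T$ and summing over layers gives the quadratic form of the Hessian, with $Q=\nabla^2f(h_L)$:

$$q(Z)=\mathbb E\,\dot h_L^TQ\dot h_L+\sum_{\ell=1}^{L-1}\mathbb E\Big[\dot h_\ell^TT_\ell\dot h_\ell+2\,\delta_{\ell+1}^TZ_{\ell+1}D_\ell\dot h_\ell\Big]+\lambda|Z|^2.\tag{3}$$

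The first term alone, for any symmetric $Q$ depending on the example, defines an *outer-product matrix*. This covers the Gauss-Newton and Fisher matrices. We include under that name the covariance of the gradient across examples, obtained by taking $Q=\delta_L\delta_L^T$ and subtracting $(\mathbb E\,\delta_L^T\dot h_L)^2$. A *curvature matrix* is either the Hessian or an outer-product matrix.

The activation is $C^2$ or ReLU. For ReLU we put $\sigma''=0$, and at each vanishing pre-activation we choose the gate $\sigma'(0)\in\{0,1\}$ arbitrarily. Equation (3) then defines the Hessian, and agrees with the usual definition when no pre-activation vanishes.

### 2.2. Structured matrices and surrogates

Orthogonal matrices $V_1,\dots,V_{L-1}$ define an orthogonal map $G$ of parameter space by

$$\bar Z_\ell\longrightarrow V_\ell\bar Z_\ell\bar V_{\ell-1}^T,\qquad\bar V_\ell=V_\ell\oplus1,\qquad V_0=\mathrm I,\quad V_L=\mathrm I.$$

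**Definition 2.1.** Split each hidden layer orthogonally as

$$\mathbb R^{d_\ell}=F_\ell\oplus U_{\ell1}\oplus\dots\oplus U_{\ell k},\qquad\dim F_\ell\le m,$$

allowing zero summands. Let $\mathbb G$ be the group of all $G$ for which each $V_\ell$ fixes $F_\ell$ pointwise and preserves every $U_{\ell c}$. A symmetric matrix has *type $(k,m)$* if it commutes with $\mathbb G$ for some such splitting.

Put $F_0=\mathbb R^{d_0}$, $F_L=\mathbb R^{d_L}$ and $\bar F_\ell=F_\ell\oplus\mathbb R$. Parameter space is the orthogonal sum

$$\Big[\bigoplus_{\ell=1}^LF_\ell\otimes\bar F_{\ell-1}\Big]\ \oplus\ \bigoplus_{\ell=1}^{L-1}\bigoplus_cU_{\ell c}\otimes(\bar F_{\ell-1}\oplus F_{\ell+1})\ \oplus\ \bigoplus_{\ell=2}^{L-1}\bigoplus_{c,c'}U_{\ell c}\otimes U_{\ell-1,c'}.\tag{4}$$

**Lemma 2.2.** *A matrix $M$ commutes with $\mathbb G$ if and only if, along Equation (4),*

$$M=\Lambda_0\ \oplus\ \bigoplus_{\ell,c}(\mathrm I\otimes\Lambda_{\ell c})\ \oplus\ \bigoplus_{\ell,c,c'}\phi_{\ell cc'}\,\mathrm I\tag{5}$$

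*for some matrices $\Lambda_0,\Lambda_{\ell c}$ and scalars $\phi_{\ell cc'}$.*

Appendix B gives the standard proof. The entries of these blocks are the *factors*. Keeping one copy of each block gives a *surrogate* matrix. With $w=k+m$, its order is at most

$$p_*=w(d_0+1)+(L-2)w(w+1)+d_L(w+1),\tag{6}$$

the number of parameters of an MLP of width $w$. A matrix of type $(k,m)$ therefore has at most $p_*^2$ factors and at most $p_*$ distinct eigenvalues.

In this language, the global curvature of Bernacchia (2025) has type $(1,0)$ for odd activations. For other activations it has type $(1,1)$, with $F_\ell$ spanned by the all-ones vector.

## 3. Results

In this section, we prove that local curvature has type $(k,m)$ with $k$ and $m$ independent of the widths. We treat general parameter values first, then stationary points, and then show which features of the bounds are necessary.

### 3.1. Structure at general parameter values

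**Assumption 3.1.** For some $R\ge1$, the norms $|\bar a_\ell|$, $|\delta_\ell|$, $\|D_\ell\|$, $\|T_\ell\|$ and $\|Q\|_F$ are at most $R$ for all layers and examples, and $\|W_\ell\|\le R$ for $\ell\ge2$.

For linear, Tanh and ReLU activations, this holds with a width-independent $R$ whenever the inputs, biases, spectral norms of the weights, $|\delta_L|$ and $\|Q\|_F$ are bounded. It also covers two-layer mean-field networks of width $n$ with bounded output weights, through the activation $\sigma(z)=\tanh(\sqrt n z)/\sqrt n$.

We measure the spread of the hidden weight spectra by

$$\eta=\max_{2\le\ell\le L-1}\ \min_{\|\tilde W\|_F\le R}\|W_\ell-\tilde W\|,$$

with $\eta=0$ when $L=2$.

**Theorem 3.2.** *Under Assumption 3.1, there is a constant $C$, depending only on $L$ and $R$, such that for every $\epsilon\in(0,1]$:*

1. *For any activation, an outer-product matrix is within $\epsilon$ of a matrix of type $(1,C\epsilon^{-2})$.*
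2. *For any activation, the Hessian is within $\epsilon+C\eta$ of a matrix of type $(k,k)$, where $k\le\exp(C\epsilon^{-2})$.*
3. *For linear or Tanh activations, if also $|h_\ell|,|u_\ell|\le R$ in the hidden layers, the Hessian is within $\epsilon+C\eta$ of a matrix of type $(1,C\epsilon^{-2})$.*

Appendix C contains the proof. The theorem is deterministic, places no condition on the initialization or the optimizer, and allows $\lambda=0$. The bounds on $k$ and $m$ involve neither $N$ nor any $d_\ell$.

The term $\eta$ vanishes when the hidden weights have Frobenius norm at most $R$. With weight decay, it is controlled by the gradient. Indeed $\|\mathbb E\,\delta_\ell a_{\ell-1}^T\|_F\le R^2$, so after replacing $R$ by $\max(R,R^2/\lambda)$, Equation (1) gives $\eta\le|\nabla\mathcal L|/\lambda$.

### 3.2. Exact structure at stationary points

For ReLU, we call $\theta$ stationary if zero lies in the convex hull of the gradients (1), taken over all choices of gates at vanishing pre-activations. This includes all Clarke stationary points, and hence all local minima (Scholtes, 2012, Proposition 4.3.1).

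**Theorem 3.3.** *Let $\lambda>0$ and let $\theta$ be any stationary point, for any depth, widths and dataset of size $N$. Then all curvature matrices at $\theta$ have exactly the form (5), with a common splitting of the following type:*

| Activation | $k$ | $m$ |
|---|---|---|
| Linear | $1$ | $d_L$ |
| Tanh | $k_N$ | $k_N$ |
| ReLU | $2^N$ | $3N2^N$ |

*Here $k_N=2^{N^2/2+\mathcal O(N\log N)}$ depends only on $N$.*

We prove this in Appendix D. The Tanh case is the delicate one. All neurons in a layer solve the same $N$ transcendental equations, whose coefficients depend on the whole network and cannot be assumed generic. A theorem of Ax shows that these equations never have a curve of solutions, whatever the coefficients.

### 3.3. Lower bounds

**Theorem 3.4.** *The following examples exist. Those in parts 2–4 satisfy the hypotheses of Theorem 3.2 with $R=2$.*

1. *For Tanh or ReLU, every $\lambda>0$ and every $N$ divisible by 4: a two-layer network with square loss and $d_0,d_2\le N$, at a global minimum where the loss is smooth and the Hessian has at least $2^{N/4}$ distinct eigenvalues.*
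2. *For linear or Tanh activations and every $m\ge1$: a two-layer network whose Hessian, Gauss-Newton matrix and gradient covariance are at distance at least $1/(3\sqrt m)$ from all matrices of type $(k,m)$, for all $k$.*
3. *For ReLU, every $m$ and every $\epsilon\in(0,1/4]$: a two-layer network whose Hessian is within $\epsilon$ of type $(k,m)$ only if $\log k\ge\lfloor(4\epsilon)^{-2}\rfloor/8$.*
4. *For linear or Tanh activations, every $m$ and every $t\in(0,1]$: a three-layer network with $\eta\le t$, stationary for $\lambda=0$, whose Hessian is at distance at least $t$ from all matrices of type $(k,m)$, for all $k$.*

The constructions are in Appendix E. By Equation (6), part 1 forces $k+m\ge2^{\Omega(N)}$ in Theorem 3.3. The optimal value for ReLU is therefore $2^{\Theta(N)}$. Other groups cannot avoid exponentially many factors either: an algebra containing the identity and a symmetric matrix has dimension at least the number of distinct eigenvalues of that matrix.

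Parts 2 and 3 match the two rates of Theorem 3.2. Part 4 shows that the term $\eta$ is necessary there, and that weight decay is necessary in Theorem 3.3.

### 3.4. Consequences for second-order computations

A function of the matrix (5) is evaluated block by block. At a stationary point, inverses and inverse square roots of positive definite curvature matrices thus come exactly from the surrogate. Given the splitting, the surrogate is obtained from at most $p_*$ matrix-vector products, by choosing one unit vector in each nonzero $U_{\ell c}$. For example, the determinant in the full-covariance Laplace approximation with an isotropic Gaussian prior satisfies

$$\log\det M=\log\det\Lambda_0+\sum_{\ell,c}n_{\ell c}\log\det\Lambda_{\ell c}+\sum_{\ell,c,c'}n_{\ell c}\,n_{\ell-1,c'}\log\phi_{\ell cc'},$$

where $n_{\ell c}=\dim U_{\ell c}$.

Adding damping does not change the type of a matrix. If a damped curvature matrix satisfies $M\succeq\mu\mathrm I$, and Theorem 3.2 gives $\|M-\tilde M\|\le\mu/2$, then $\frac12M\preceq\tilde M\preceq\frac32M$. The structured preconditioner $\tilde M$ then yields a condition number of at most 3.

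## 4. Discussion

We have shown that a width-independent number of factors is a property of the curvature of individual MLPs, without averaging over models. The group must depend on the model, and it need not be a symmetry of the loss. Theorem 3.4 shows that the resulting increase in the number of factors is unavoidable.

Our bounds are worst-case, and they give a saving only when the widths exceed $k+m$. The subspaces must be computed and stored, at a cost that grows with the widths. For Hessians with $L\ge3$, the term $\eta$ is generally not small at a random initialization. For exact structure with Tanh, a gap remains between $2^{\Omega(N)}$ and $2^{\mathcal O(N^2)}$. We report no experiments, and the values of $k$ and $m$ needed in practice remain to be measured.

## A. Related work

The closest studies are Bernacchia (2025) and Artemev et al. (2026), from which we take the description of curvature by factors and surrogates. The latter also proposes trading accuracy for cost by shrinking the group. Its error bound concerns a secant equation and involves the distance from the parameters to their orbit average. Our bounds concern the curvature matrix itself and are uniform in the widths. Equivariant linear maps on weight spaces were classified by Navon et al. (2023), and through irreducible representations by Sverdlov et al. (2024). Lemma 2.2 is a routine variant of that classification.

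The Hessian at a symmetric point inherits the symmetry of the point (Arjevani & Field, 2020; Ziyin, 2024). Arjevani (2026) studies Hessian invariances beyond weight symmetries, and explains spectra as perturbations of symmetric reference configurations. We share the idea of using invariances of the matrix. What we add is a guarantee that sufficiently large invariance groups exist for arbitrary data and depth, with upper and lower bounds on the number of factors.

Weight decay is known to promote sparse solutions (Jacot et al., 2022). The preprint arXiv:2612.09583 gives a width-independent bound on the number of distinct neurons, and extends it to the first layer of a deep network under a non-degeneracy assumption. Appendix D obtains such a bound for all layers of a Tanh network without that assumption. Pfaffian bounds were applied to neural networks by Karpinski & Macintyre (1997), and grouping ReLU neurons by their gates is standard (Pilanci & Ergen, 2020). The partition in Theorem 3.2 is in the spirit of the weak regularity lemma of Frieze & Kannan (1999).

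## B. Proof of Lemma 2.2

For each nonzero $U_{\ell c}$, consider the element of $\mathbb G$ given by $-\mathrm I$ on $U_{\ell c}$ and the identity elsewhere. These elements commute. Their joint eigenspaces are the nonzero summands of Equation (4), with the first bracket counted as one summand. A matrix commuting with $\mathbb G$ therefore preserves each summand.

The orthogonal maps of a space $U$ span all its linear maps, by the singular value decomposition and because diagonal sign matrices span all diagonal matrices. On a summand $U\otimes F$, the matrix thus commutes with every $A\otimes\mathrm I$, and equals $\mathrm I\otimes\Lambda$. On a summand $U\otimes U'$, it commutes with every $A\otimes A'$, and is scalar. The converse is immediate. $\square$

We will use the following construction. Given a partition of layer $\ell$ into $k$ classes, with coordinate projectors $\Pi_c$, and a subspace $S\subseteq\mathbb R^{d_\ell}$, set

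$$F_\ell=\bigoplus_c\Pi_cS,\qquad U_{\ell c}=\operatorname{range}(\Pi_c)\cap(\Pi_cS)^\perp.\tag{7}$$

Then $\dim F_\ell\le k\dim S$. Every allowed $V_\ell$ fixes $S$ pointwise and commutes with every $\Pi_c$.

## C. Proof of Theorem 3.2

Throughout, $C$ denotes constants depending only on $L$ and $R$. Let $M$ be the curvature matrix and $q$ its quadratic form. We construct a group $\mathbb G$ such that

$$|q(GZ)-q(Z)|\le C(\epsilon+\eta)\qquad\text{for all }G\in\mathbb G,\ |Z|=1,\tag{8}$$

without $\eta$ for outer-product matrices. The Haar mean of $G^TMG$ then commutes with $\mathbb G$ and lies within the same distance of $M$. Rescaling $\epsilon$ by a constant gives the theorem.

**Expansion.** Define

$$y_\ell=\bar Z_\ell\bar a_{\ell-1},\qquad y'_\ell=Z_{\ell+1}^T\delta_{\ell+1},\qquad J_{\ell j}=W_\ell D_{\ell-1}\cdots W_{j+1}D_j,\qquad J_{\ell\ell}=\mathrm I.$$

Equation (2) gives $\dot h_\ell=\sum_{j\le\ell}J_{\ell j}y_j$. Apart from the invariant term $\lambda|Z|^2$, Equation (3) is a sum of the *diagonal terms*

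$$\mathbb E\big[y_\ell^TT_\ell y_\ell+2y_\ell'^TD_\ell y_\ell\big],\qquad1\le\ell<L,\tag{9}$$

and at most $C$ *cross terms* $\mathbb E\,y^TX\hat y$. Here $y$ and $\hat y$ are among the $y_j,y'_j$, and $X$ is one of

$$J_{Lj}^TQJ_{Lj'},\qquad J_{\ell j}^TT_\ell J_{\ell j'}\ \ (\min(j,j')<\ell<L),\qquad2D_\ell J_{\ell j}\ \ (j<\ell<L).$$

A matrix of the first kind satisfies $\|X\|_F\le C$. The other two kinds contain a factor $W_\ell$ or $W_\ell^T$ with $2\le\ell<L$. We replace one such factor by its approximant from the definition of $\eta$. This changes both $q(Z)$ and $q(GZ)$ by at most $C\eta$, so we may assume $\|X\|_F\le C$ in every cross term. Outer-product matrices have no diagonal terms and only cross terms of the first kind, so they need no replacement.

**The fixed subspaces.** For a hidden layer $\ell$, list the following example-dependent vectors and matrices $P$: the vectors $a_\ell$ and $\delta_\ell$, and every $X$ or $X^T$ whose rows are indexed by layer $\ell$. The matrix $\Gamma_\ell=\sum_P\mathbb E\,PP^T$ has trace at most $C$. Let $S_\ell$ be the span of its eigenvectors with eigenvalue above $\epsilon^2$. Then $\dim S_\ell\le C\epsilon^{-2}$.

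If $V_\ell$ fixes $S_\ell$ pointwise, then $\|(V_\ell^T-\mathrm I)\Gamma_\ell^{1/2}\|\le2\epsilon$. Hence, for each $P$ in the list and every matrix $Y$ independent of the example,

$$\mathbb E\,\|Y(V_\ell^T-\mathrm I)P\|_F^2\le\|Y(V_\ell^T-\mathrm I)\Gamma_\ell^{1/2}\|_F^2\le4\epsilon^2\|Y\|_F^2.\tag{10}$$

The same final bound holds with $\bar V_\ell$ and $\bar a_\ell$, because the appended coordinate is fixed. It is trivial for layers $0$ and $L$. All groups chosen below fix every $S_\ell$.

**Cross terms.** Write $y=Y\xi$, where $(Y,\xi)$ is $(\bar Z_j,\bar a_{j-1})$ or $(Z_{j+1}^T,\delta_{j+1})$. Under $G$, the matrix $Y$ becomes $VYV'^T$, where $V$ and $V'$ are the maps of the two layers involved. With the same notation for $\hat y$, a cross term evaluated at $GZ$ is

$$\mathbb E\big[\xi^TV'\,Y^TV^TX\,\hat V\hat Y\,\hat V'^T\hat\xi\big].$$

Replace $V'$, $V$, $\hat V'$ and $\hat V$ by the identity, one at a time. The four changes are at most $C$ times

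$$\mathbb E|Y(V'^T-\mathrm I)\xi|,\quad\mathbb E\|Y^T(V^T-\mathrm I)X\|_F,\quad\mathbb E|\hat Y(\hat V'^T-\mathrm I)\hat\xi|,\quad\mathbb E\|\hat Y^T(\hat V^T-\mathrm I)X^T\|_F,$$

respectively. Each of these is at most $2\epsilon$, by Equation (10) and Cauchy-Schwarz.

Similarly, $\mathbb E\,\delta_L^T\dot h_L=\sum_j\mathbb E\,\delta_j^T\bar Z_j\bar a_{j-1}$ is bounded by $C$ and changes by at most $C\epsilon$ under $G$. Its square therefore also changes by at most $C\epsilon$. Taking $F_\ell=S_\ell$ and $k=1$ proves part 1.

**Diagonal terms.** Evaluate Equation (9) at $GZ$. As above, $\bar V_{\ell-1}$ and $V_{\ell+1}$ can be replaced by the identity at cost $C\epsilon$. It remains to control the action $\Xi\to V_\ell\Xi$ on the matrix $\Xi=(\bar Z_\ell\ \ Z_{\ell+1}^T)$, which has $\|\Xi\|_F\le1$.

For scalar functions $\alpha,\beta$ of the example, define

$$\mathcal B(\alpha,\beta)=\mathbb E\begin{pmatrix}\alpha\,\bar a_{\ell-1}\bar a_{\ell-1}^T&\beta\,\bar a_{\ell-1}\delta_{\ell+1}^T\\\beta\,\delta_{\ell+1}\bar a_{\ell-1}^T&0\end{pmatrix},\qquad B_i=\mathcal B\big((T_\ell)_{ii},(D_\ell)_{ii}\big).$$

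If $\zeta_i^T$ is row $i$ of $\Xi$, Equation (9) equals $\sum_i\zeta_i^TB_i\zeta_i$. Suppose that the neurons are partitioned so that $\|B_i-B^{(c)}\|\le C\epsilon$ for all $i$ in class $c$. Then this sum is within $C\epsilon$ of

$$\sum_c\operatorname{tr}\big(B^{(c)}\Xi^T\Pi_c\Xi\big),$$

which is unchanged by any $V_\ell$ commuting with the $\Pi_c$. Equation (8) follows once such a partition is found.

**General activations.** Give pairs $(\alpha,\beta)$ the norm $(\mathbb E[\alpha^2+\beta^2])^{1/2}$, and give matrices the Frobenius norm. The squared Hilbert-Schmidt norm of the linear map $\mathcal B$ is

$$\mathbb E\big[|\bar a_{\ell-1}|^4+2|\bar a_{\ell-1}|^2|\delta_{\ell+1}|^2\big]\le3R^4.$$

The pairs defining the $B_i$ have norm at most $\sqrt2R$. All $B_i$ thus lie in an ellipsoid whose semi-axes satisfy $\sum_j\rho_j^2\le6R^6$.

Projecting onto the axes with $\rho_j>\epsilon$ moves each point by at most $\epsilon$. Take a maximal $\epsilon$-separated set in the projected ellipsoid. The open balls of radius $\epsilon/2$ around its points are disjoint and lie in that ellipsoid dilated by $3/2$. Comparing volumes, the set has at most

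$$\prod_{\rho_j>\epsilon}\frac{3\rho_j}\epsilon\le\exp\Big(3\sum_j\frac{\rho_j^2}{\epsilon^2}\Big)\le\exp(18R^6\epsilon^{-2})$$

points. Every $B_i$ is within $2\epsilon$ of one of them, which defines the partition. Equation (7) with $S=S_\ell$ proves part 2.

**Linear and Tanh activations.** For linear activations, all $B_i$ equal $\mathcal B(0,1)$, and one class suffices. For Tanh, call neuron $i$ heavy if $\mathbb E\,h_{\ell i}^2>\epsilon^2$. At most $R^2\epsilon^{-2}$ neurons are heavy. Since $|\sigma'(z)-1|\le|z|$ and $|\sigma''(z)|\le2|z|$, every other neuron satisfies $\|B_i-\mathcal B(0,1)\|\le C\epsilon$.

Let $F_\ell$ be spanned by $S_\ell$ and the coordinate vectors of the heavy neurons, and let $U_{\ell1}=F_\ell^\perp$. Every allowed $V_\ell$ commutes with the projectors of the partition consisting of the heavy singletons and one remaining class. This proves part 3. $\square$

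## D. Proof of Theorem 3.3

### D.1. A finiteness lemma

We use two published results.

- **Ax (1971).** If $r\ge1$ and $g_1,\dots,g_r\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.
- **Khovanskii (1991)**, see Gabrielov & Vorobjov (2004, Section 3). The common zero set in $\mathbb R^N$ of polynomials of degree at most 3 in $z_1,\dots,z_N,\tanh z_1,\dots,\tanh z_N$ has at most $k_N=2^{N^2/2+\mathcal O(N\log N)}$ connected components. This is the component bound for a Pfaffian chain of order $N$ and degree 2.

**Lemma D.1.** *For any real polynomials $P_1,\dots,P_N$ of degree at most 3, the system*

$$z_n=P_n(\tanh z_1,\dots,\tanh z_N),\qquad n=1,\dots,N,\tag{11}$$

*has at most $k_N$ real solutions.*

*Proof.* By the component bound, it suffices to show that every solution is isolated. Suppose that $z^*$ is not. Curve selection for semianalytic sets (Łojasiewicz, 1965) gives a nonconstant analytic arc $z(t)$ with $z(0)=z^*$, consisting of solutions for small $t\ge0$. Equation (11) then holds as an identity of power series.

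The series $2(z_n(t)-z_n^*)$ generate a nonzero, finitely generated, torsion-free abelian group. Choose a $\mathbb Z$-basis $g_1,\dots,g_r$ of this group. It is linearly independent over $\mathbb Q$.

Let $K=\mathbb C(e^{g_1},\dots,e^{g_r})$. Each $e^{2z_n(t)}$ is a constant times a product of integer powers of the $e^{g_j}$, so $\tanh z_n(t)\in K$. Equation (11) gives $z_n(t)\in K$, and hence $g_j\in K$ for all $j$. The field in Ax's theorem is therefore $K$, whose transcendence degree is at most $r$. This is a contradiction. $\square$

### D.2. Invariance of the curvature

At a stationary point, Equation (1) gives

$$\bar W_\ell=-\lambda^{-1}\,\mathbb E\,\tilde\delta_\ell\,\bar a_{\ell-1}^T.\tag{12}$$

For smooth activations, $\tilde\delta_\ell=\delta_\ell$. For ReLU, $\tilde\delta_\ell$ is a convex combination of backpropagated vectors over choices of gates, since the activations $a_\ell$ do not depend on those choices.

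Suppose that, for every example, each $V_\ell$ fixes $a_\ell,\delta_\ell,\tilde\delta_\ell$ and commutes with $D_\ell,T_\ell$. Equation (12) implies $V_\ell W_\ell=W_\ell=W_\ell V_{\ell-1}$. By induction in Equation (2),

$$\dot h_\ell(GZ)=V_\ell\,\dot h_\ell(Z).$$

In particular $\dot h_L$ is unchanged, and so is $\dot h_\ell^TT_\ell\dot h_\ell$. Moreover,

$$\delta_{\ell+1}^T(V_{\ell+1}Z_{\ell+1}V_\ell^T)D_\ell V_\ell\dot h_\ell=\delta_{\ell+1}^TZ_{\ell+1}D_\ell\dot h_\ell.$$

Thus every curvature matrix commutes with $G$. It remains to choose splittings for which all allowed $V_\ell$ have these properties.

**Linear.** Here $D_\ell=\mathrm I$ and $T_\ell=0$. Take $F_\ell=\operatorname{range}(W_{\ell+1}^T\cdots W_L^T)$, of dimension at most $d_L$, and $U_{\ell1}=F_\ell^\perp$. The space $F_\ell$ contains every $\delta_\ell$. By Equation (12), it also contains every $a_\ell=\bar W_\ell\bar a_{\ell-1}$.

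**ReLU.** Here $T_\ell=0$. Partition the neurons by their gates on the $N$ examples, giving at most $2^N$ classes. Each $D_\ell$ is a sum of class projectors. Apply Equation (7) with $S$ spanned by the $3N$ vectors $a_\ell,\delta_\ell,\tilde\delta_\ell$.

**Tanh.** Fix a hidden layer $\ell$. Let $A$ and $\Delta$ have as columns the $N$ values of $\bar a_{\ell-1}$ and $\delta_{\ell+1}$, respectively. For neuron $i$, let $w$ be row $i$ of $\bar W_\ell$, written as a column, and let $v$ be column $i$ of $W_{\ell+1}$. The values of $h_{\ell i}$ and $u_{\ell i}$ across examples form the vectors $z=A^Tw$ and $u=\Delta^Tv$. Equation (12), for layers $\ell$ and $\ell+1$, reads

$$w=-\frac{A\big(\sigma'(z)\odot u\big)}{N\lambda},\qquad v=-\frac{\Delta\,\sigma(z)}{N\lambda}.$$

Consequently $z$ determines $u$, and

$$z=\frac1{(N\lambda)^2}A^TA\Big[(1-\tanh^2z)\odot\big(\Delta^T\Delta\tanh z\big)\Big].$$

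This system has the form (11), and its coefficients do not depend on $i$. By Lemma D.1, grouping neurons by $z$ gives at most $k_N$ classes. The vectors $a_\ell,\delta_\ell$ and the diagonals of $D_\ell,T_\ell$ are constant on each class. Take $F_\ell$ to be the vectors constant on classes, and $U_{\ell c}$ the zero-sum vectors supported on class $c$. $\square$

## E. Proof of Theorem 3.4

We write $e_j$ for coordinate vectors, and take $\lambda=0$ in parts 2–4.

### E.1. Exponentially many eigenvalues at a global minimum

We combine an optimality argument from convex neural networks (Bengio et al., 2005) with neuron duplication (Fukumizu & Amari, 2000).

**Reduction to one neuron.** Choose an input $x$ and a residual $\delta$ for each example, and define

$$\Phi(w,v)=\mathbb E\big[(v^T\delta)\,\sigma(w^T\bar x)\big]+\tfrac\lambda2(|w|^2+|v|^2).$$

Build a two-layer network $\theta$ whose neurons $(w_i,v_i)$ are global minimizers of $\Phi$, each included twice. Set $b_2=-\mathbb E\delta/\lambda$. Choose the labels as $h_2-\delta$, so that half the squared error has output gradient $\delta$. By convexity of that error in the output, every $\theta'$ satisfies

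$$\mathcal L(\theta')\ge\text{const}+\sum_i\Phi(w_i',v_i')+b_2'^T\mathbb E\delta+\tfrac\lambda2|b_2'|^2,$$

with equality at $\theta$. The right side is minimized at $\theta$, so $\theta$ is a global minimum.

The Hessian is the Gauss-Newton matrix plus a block-diagonal matrix with blocks $\nabla^2\Phi(w_i,v_i)$, and $\lambda\mathrm I$ for $b_2$. Opposite perturbations of two identical neurons lie in the kernel of the Gauss-Newton matrix. Hence each eigenvalue of each $\nabla^2\Phi(w_i,v_i)$ is an eigenvalue of the Hessian.

**Probe examples.** Start from base examples with potential $\Phi_0$, giving each example weight $1/N$, where $N$ is the final sample size. Add one input coordinate and one output coordinate, on which the base inputs and residuals vanish. Denote the corresponding weights of a neuron by $\alpha$ and $\beta$.

Choose points $x_j^*$ in the base input space and numbers $\gamma_j>0$ with $\sum_j\gamma_j\le1$. For each $j$, add two examples with inputs $(x_j^*,\pm1)$. Their residuals are $\pm N\lambda\gamma_j/2$ in the new output coordinate and zero elsewhere. Then

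$$\Phi=\Phi_0(w,v)+\frac{\lambda\beta}2\sum_j\gamma_j\big[\sigma(w^T\bar x_j^*+\alpha)-\sigma(w^T\bar x_j^*-\alpha)\big]+\frac\lambda2(\alpha^2+\beta^2).$$

Since $\sigma$ is 1-Lipschitz, the middle term is at least $-\lambda|\alpha\beta|$. Every minimizer of $\Phi_0$, extended by $\alpha=\beta=0$, therefore minimizes $\Phi$. At such a point, if $\Phi$ is smooth there, the $(\alpha,\beta)$ block of its Hessian decouples and has eigenvalues

$$\lambda\big(1\pm g(w)\big),\qquad g(w)=\sum_j\gamma_j\,\sigma'(w^T\bar x_j^*).$$

It suffices to produce $2^{N/4}$ minimizers with different values of $g$.

**Tanh.** Put $r=N-2$. For $n=1,\dots,r$, take base inputs $x_n=\sqrt r\,(e_n-\mathbf 1/r)\in\mathbb R^r$ and residuals $-2N\lambda e_n\in\mathbb R^r$. The vectors $\bar x_n$ are orthogonal, with squared norm $r$. Let $z_n=w^T\bar x_n$, and let $w_\perp$ be the component of $w$ orthogonal to all $\bar x_n$. Minimizing over $v$ gives

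$$\lambda^{-1}\min_v\Phi_0=\sum_{n=1}^r\Big[\frac{z_n^2}{2r}-2\tanh^2z_n\Big]+\frac{|w_\perp|^2}2.$$

The bracket is even, tends to infinity, and is negative for small nonzero $z_n$. It therefore has minimizers $\pm z_*$ with $z_*>0$. Each $s\in\{\pm1\}^r$ gives a minimizer of $\Phi_0$ with $z=z_*s$.

Use one probe, with $\gamma_1=1$ and $x_1^*=\sum_n\pi_nx_n$, where $\pi_n=2^{n-1}/(2^r-1)$. Since $\sum_n\pi_n=1$, we have $w^T\bar x_1^*=z_*\sum_n\pi_ns_n$. These numbers have $2^{r-1}$ different absolute values. As $\sigma'$ is even and strictly decreasing on $[0,\infty)$, the function $g$ takes $2^{N-3}\ge2^{N/4}$ values.

**ReLU.** Put $r=N/4$. Take the $2r$ base inputs $\pm2\sqrt r\,e_j\in\mathbb R^r$, all with scalar residual $-N\lambda/(\sqrt5\,r)$. Then

$$\lambda^{-1}\Phi_0=-\frac{v\,\psi(w)}{\sqrt5\,r}+\frac{|w|^2+v^2}2,\qquad\psi(w)=\sum_x\sigma(w^T\bar x)=\max_I\,w^T\sum_{x\in I}\bar x,$$

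where $I$ ranges over subsets of the base inputs. If exactly $i$ opposite pairs contribute a single input to $I$, then

$$\Big|\sum_{x\in I}\bar x\Big|^2\le4ri+(2r-i)^2=4r^2+i^2\le5r^2.$$

Thus $0\le\psi(w)\le\sqrt5\,r|w|$, and $\Phi_0\ge0$. The value zero is attained at $w=(2\sqrt r\,s,\ r)$ and $v=\sqrt5\,r$, for every $s\in\{\pm1\}^r$.

Use the $r$ probes $x_j^*=2\sqrt r\,e_j$ with $\gamma_j=2^{-j}$. All pre-activations equal $r\pm4r\ne0$, so the loss is smooth near $\theta$. The values $g=\sum_{j:s_j=1}2^{-j}$ are distinct for the $2^r$ choices of $s$.

Both constructions have $N$ examples and $d_0,d_2\le N$. $\square$

### E.2. The number of fixed directions

Put $r=2m$, $d_0=d_1=r$ and $d_2=r+1$, with outputs indexed by $0,\dots,r$. Take $W_1=\mathrm I$ and all other parameters zero. For each $n=1,\dots,r$, use two examples with input $e_n$ and losses

$$f(h)=\tfrac12\big((e_0+e_n)^Th\pm1\big)^2.$$

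The mean gradient is zero, and $\nabla^2f=\delta_2\delta_2^T=(e_0+e_n)(e_0+e_n)^T$.

Let $\zeta$ be the unit direction that moves $b_2$ along $e_0$. For each of the three matrices $M$, the $W_2$ block of $M\zeta$ is $\mathbb E\,(e_0+e_n)a_1^T$. Its rows $1,\dots,r$ form the matrix $\sigma(1)\mathrm I_r/r$.

Now let $\tilde M$ have type $(k,m)$. Since $\mathbb G$ fixes $\zeta$, it fixes $\tilde M\zeta$. The rows of the $W_2$ block of $\tilde M\zeta$ therefore lie in $F_1$, so this block has rank at most $m$. By the Eckart-Young theorem,

$$\|M-\tilde M\|\ge\frac{\sigma(1)\sqrt{r-m}}r\ge\frac{\tanh1}{2\sqrt m}\ge\frac1{3\sqrt m}.\qquad\square$$

### E.3. The number of classes

Put $r=\lfloor(4\epsilon)^{-2}\rfloor$. Use the $2r$ inputs $\pm e_j\in\mathbb R^r$, with scalar label $-1$ and square loss. For each $s\in\{\pm1\}^r$, include $m+1$ neurons with incoming weights $\tau s$. Choose $\tau>0$ small enough that $|\bar a_1|\le2$, and set all other parameters to zero. Then $\delta_2=1$.

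Suppose that $\tilde M$ has type $(k,m)$ and is within $\epsilon$ of the Hessian $H$. Fix $s$, and choose a unit vector $y\perp F_1$ supported on its $m+1$ neurons. Let $\zeta$ be the direction with $Z_2=y^T$ and all other entries zero. By Equation (3), the $\bar W_1$ block of $H\zeta$ is $y\mu_s^T$, where

$$\mu_s=\mathbb E\big[\sigma'(s^Tx)\,\bar x\big]=\Big(\frac s{2r},\ \frac12\Big).$$

Write $y=\sum_cy_c$ with $y_c\in U_{1c}$. By Lemma 2.2, the same block of $\tilde M\zeta$ is $\sum_cy_c\nu_c^T$, for vectors $\nu_1,\dots,\nu_k$ independent of $s$ and $y$. Therefore

$$\epsilon^2\ge\sum_c|y_c|^2\,|\mu_s-\nu_c|^2\ge\min_c|\mu_s-\nu_c|^2.$$

If $\mu_s$ and $\mu_{s'}$ are both within $\epsilon$ of the same $\nu_c$, then $s$ and $s'$ differ in at most $4\epsilon^2r^2\le r/4$ positions. By Hoeffding's inequality, each $\nu_c$ serves at most $2^re^{-r/8}$ sign vectors. Hence $k\ge e^{r/8}$. $\square$

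### E.4. The hidden weights

Take scalar inputs and outputs, and two hidden layers of width $2m+1$. Set $W_2=t\mathrm I$ and all other parameters to zero, so that $\eta\le t$. Use the inputs $x=\pm1$, with labels $-x$ and square loss. Then $\delta_3=x$, while $a_1,a_2,\delta_1,\delta_2$ vanish. By Equation (1), the point is stationary.

Given $\tilde M$ of type $(k,m)$, choose a unit vector $y$ orthogonal to both $F_1$ and $F_2$. Let $\zeta$ be the unit direction with $Z_3=y^T$, and $\zeta'$ the one with $Z_1=y$. Their components lie in different summands of Equation (4), so $\zeta^T\tilde M\zeta'=0$. Equation (3) gives $\zeta^TH\zeta'=t\,\mathbb E\,x^2=t$. Hence $\|H-\tilde M\|\ge t$. $\square$
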